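# Short Proofs for Sublinear Estimation of Wasserstein and TV Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu and Chanda estimate the Wasserstein and Total Variation (TV) distances between two sub-Gaussian or sub-Weibull distributions by rounding the sample streams to a grid and keeping mergeable Misra–Gries summaries. We give short proofs of both of their PAC guarantees, with the same algorithms, assumptions and bucket widths, and with sample and space bounds of the same or smaller order. For the Wasserstein distance, their assumptions force the whole support to fit in the counters. The summary is therefore exact and needs no error analysis. For the TV distance, a single charging argument bounds the error of the summary by the sampling error plus one tail probability. Beyond elementary inequalities, the two proofs use only McDiarmid's inequality. The charging argument also extends the Wasserstein guarantee to unbounded supports.

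## 1 Introduction

Comparing two distributions is harder when their samples arrive in streams, at several sources, and cannot all be stored. Basu and Chanda (2026), henceforth [BC], give two estimators for this task that use $\widetilde O(1/\varepsilon)$ counters: `SWA` for the Wasserstein distance and `STVA` for the TV distance. Their main results are the PAC guarantees of these estimators [BC, Theorems 19 and 24].

**Wasserstein Distance.** The analysis of `SWA` starts from a pointwise error bound for the counters and converts it into a cumulative one. It then shows that the empirical measure inherits the tail bound and, by the DKW inequality, the bi-Lipschitz property. Finally, it inverts an approximate CDF and applies the concentration theorem of Fournier and Guillin (2015). For compact supports, related small-space estimators use histograms (Jacobs et al., 2023) or randomised quantile sketches (Nguyen, 2026). Those results concern other algorithms.

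**Total Variation (TV) Distance.** The analysis of `STVA` uses the same pointwise bound and the same transfer of tails. It follows each bucket's error through normalisation, sums over heavy and light buckets separately, and invokes a theorem of Cohen et al. (2020).

Both proofs first control a PDF or CDF at every point, although the goal is a single distance. This raises the question:

> *Can the two guarantees be proved without any pointwise analysis of the summary?*

**Our contributions** show that they can.

1. *An Exact Summary for the Wasserstein Distance.* Under the assumptions of [BC], no counter is ever decremented (Section 4.2). Only rounding and sampling errors remain. We bound the sampling error with Jensen's inequality, in place of the theorem of Fournier and Guillin.

2. *One Charging Argument for the TV Distance.* A decrement removes no more mass inside a small set of buckets than outside it (Lemma 1). This replaces the pointwise bounds and the transfer of tails, and it covers every order of merging (Section 4.3).

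3. *Unbounded Supports.* The bi-Lipschitz assumption excludes Gaussians. We show that `SWA` does not need it (Section 4.4). The two main proofs do not use this extension.

## 2 Preliminaries

**Notations.** Fix a grid of buckets $B_i=[x_0+ib,\,x_0+(i+1)b)$, $i\in\mathbb Z$, and identify each bucket with its midpoint. A closed interval of length $d$ meets at most $\lceil d/b\rceil+1$ buckets. For i.i.d. samples $X_1,\dots,X_n\sim\mu$, let $\mu_n$ be the empirical measure, and let $Q$ and $Q_n$ be the CDFs of $\mu$ and $\mu_n$. Rounding to midpoints turns $\mu$ into $\mu_b$ and $\mu_n$ into $\mu_{b,n}$. We write $x_+=\max\{x,0\}$.

### 2.1 Distances between Probability Distributions

For $p\ge1$, the distance $\mathcal W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over couplings of $\mu$ and $\nu$. On the line, $\mathcal W_1$ equals the $L^1$ distance between the CDFs. The TV distance is
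$$\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|=\tfrac12\|\mu-\nu\|_1=\|(\mu-\nu)_+\|_1 .$$

We use McDiarmid's (1989) inequality in the following form. If $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $1/n$, then $\mathbb P(Z>\mathbb EZ+t)\le e^{-2nt^2}$ for $t>0$.

### 2.2 Mergeable Summaries of Histograms

The summary `MMG` is Algorithm 3 of Anderson et al. (2017), a variant of the algorithm of Misra and Gries (1982). It has $k$ counters and two operations.

- **Update$(i,w)$.** If bucket $i$ has a counter, or a free counter can be assigned to it, add $w$ to that counter. Otherwise perform a *decrement*. Let $t$ be the $\lceil k/2\rceil$-th largest counter value. Replace every counter value $v$ by $(v-t)_+$, free the zero counters, and store $w-t$ for bucket $i$ if it is positive.
- **Merge.** Feed the counters of one summary into another as updates.

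Each sample is an update of weight $1$ to its bucket. Let $f_i$ be the number of samples in $B_i$ over all sources. Let $\hat f_i$ be the value of its counter after all merges, or $0$ if it has none. The output distribution and the *lost mass* are
$$\hat\mu_n(i)=\frac{\hat f_i}{\sum_j\hat f_j},\qquad \lambda=\frac1n\sum_i(f_i-\hat f_i).$$
A run with $\lambda=1$ has no output and counts as a failure.

**Lemma 1 (Lost Mass of `MMG`).** *For any order of updates and merges, and any set $H$ of at most $k/4$ buckets,*
$$\lambda\le2\,\mu_{b,n}(H^c).$$
*If $\lambda<1$, then $\mathrm{TV}(\mu_{b,n},\hat\mu_n)\le\lambda$.*

Residual bounds of this kind are due to Berinde et al. (2010), and mergeability to Agarwal et al. (2013). The proof in Appendix A uses the same two properties of a decrement as Anderson et al. (2017, Theorem 2). Applying them to a set of buckets avoids both the induction and the pointwise bound.

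## 3 Problem: Estimating Distances from Sample Streams

We observe $n$ i.i.d. samples from each of two distributions $\mu,\nu$ on $\mathbb R$ and summarise them on a common grid. `SWA` returns $\mathcal W_1(\hat\mu_n,\hat\nu_n)$, and `STVA` returns $\mathrm{TV}(\hat\mu_n,\hat\nu_n)$.

**Structural Assumptions.** We state the assumptions for $\mu$. The distribution $\nu$ satisfies them with the same parameters, except that its centre $m$ may differ. The algorithms do not know the centres.

**Assumption 2 (Bounded Tails).** *There are $m\in\mathbb R$, $s,\alpha>0$ and $c\ge1$ such that*
$$\mathbb P(|X-m|\ge t)\le G(t):=c\,e^{-(t/s)^{1/\alpha}}\qquad\text{for all }t\ge0 .$$

This covers both tail classes of [BC].

| Tail condition | $m$ | $s$ | $\alpha$ | $c$ |
|---|---|---|---|---|
| $\sigma$-sub-Gaussian | $\mathbb EX$ | $\sigma$ | $1/2$ | $2$ |
| $\alpha$-sub-Weibull with constant $c_\alpha$ | $0$ | $1$ | $\alpha$ | $2c_\alpha$ |

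We take the sub-Weibull bound to be two-sided, as in Vladimirova et al. (2020) and in the proofs of [BC]. Their displayed definition omits the absolute value. Read literally, it would admit the uniform law on a long interval $[-\ell,0]$ as a counterexample.

The tails enter our bounds through two quantities:
$$r(u)=s\log^{\alpha}(c/u),\qquad \kappa=\int_0^\infty\sqrt{G(t)}\,dt=2^\alpha\sqrt c\;\Gamma(1+\alpha)\,s .$$
Thus $G(r(u))=u$ for $0<u\le1$.

**Assumption 3 (For the Wasserstein Distance).** *There are $\ell\ge1$ and a set $\mathbf X$ with $\mu(\mathbf X)=1$ such that $|x-y|\le\ell\,|Q(x)-Q(y)|$ for all $x,y\in\mathbf X$.*

This is one half of the bi-Lipschitz assumption of [BC]. It implies that $\mathbf X$ has diameter at most $\ell$.

**Assumption 4 (For the TV Distance).** *The distribution $\mu$ has a density that is $\ell$-Lipschitz inside each bucket, for some $\ell>0$.*

This holds if the density is $\ell$-Lipschitz on $\mathbb R$, or on a supporting interval tiled by buckets as in [BC, Definition 13].

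## 4 Guarantees for the Wasserstein and TV Estimators

### 4.1 From Distance Estimation to Learning Summaries

For either metric $\mathfrak D$, the triangle inequality gives
$$|\mathfrak D(\mu,\nu)-\mathfrak D(\mu',\nu')|\le\mathfrak D(\mu,\mu')+\mathfrak D(\nu,\nu').\tag{1}$$
We can therefore treat one stream at a time.

Lemma 1 already yields the PAC bounds for learning PDFs and CDFs in [BC, Theorems 14(b,c), 16 and 23]. We record this for completeness and do not use it later.

**Corollary 5 (Learning the PDF and CDF).** *Let Assumption 2 hold and $\varepsilon,\delta\in(0,1)$. If $k\ge8r(\varepsilon/16)/b+8$ and $n\ge8\varepsilon^{-1}\log(1/\delta)$, then $\|\hat\mu_n-\mu_{b,n}\|_1\le\varepsilon$ with probability at least $1-\delta$.*

### 4.2 Estimating Wasserstein Distance

**Step 1: Counting the Buckets of the Support.** A tail has little mass by Assumption 2, so it is short by Assumption 3. The entire support then meets no more buckets than there are counters.

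**Lemma 6 (The Summary is Exact).** *Let Assumptions 2 and 3 hold, let $b\le1$, and let $k\ge2r(b/\ell)/b+6$. Then almost surely $\hat\mu_n=\mu_{b,n}$. In particular, $\mathcal W_p(\mu_n,\hat\mu_n)\le b/2$ for every $n\ge1$ and $p\ge1$.*

This also proves the universal learning theorem [BC, Theorem 18], with probability one and no condition on $n$.

**Step 2: Bounding the Sampling Error.** The distance $\mathcal W_1(\mu,\mu_n)$ is an integral of binomial deviations. We divide each deviation by its natural scale and average the exponential moments.

**Lemma 7 (Concentration in $\mathcal W_1$).** *Let $\mu$ satisfy Assumption 2 and be supported in an interval of length $\ell$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal W_1(\mu,\mu_n)\le4\kappa\sqrt{\frac{\log(2/\delta)}n}+\frac{2\ell\log(2/\delta)}n .$$

The proof uses the classical functional $\int\sqrt{Q(1-Q)}$ (see Bobkov and Ledoux, 2019) and the convexity argument behind the triangle inequality for Orlicz norms. Lei (2020) proves Bernstein-type bounds in more general spaces.

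**Theorem 8 (PAC Guarantee of `SWA`).** *Let $\mu,\nu$ satisfy Assumptions 2 and 3, and let $\varepsilon,\delta\in(0,1)$. Suppose that*
$$b\le\frac\varepsilon2,\qquad k\ge\frac{2r(b/\ell)}b+6,\qquad n\ge\log\frac2\delta\cdot\max\Big\{\frac{64\kappa^2}{\varepsilon^2},\frac{8\ell}\varepsilon\Big\}.$$
*Then $\mathcal W_1(\mu,\hat\mu_n)\le\varepsilon$ with probability at least $1-\delta$. Moreover, with probability at least $1-2\delta$,*
$$|\mathcal W_1(\hat\mu_n,\hat\nu_n)-\mathcal W_1(\mu,\nu)|\le2\varepsilon .$$

The proofs are in Appendix B.

**Remark 9 (Comparison with [BC, Theorem 19]).** Take $b=\varepsilon/2$, $\varepsilon\le1/4$ and $\delta\le1/2$, as they do. After rounding up, and up to factors depending only on $\alpha$ and $c_\alpha$, our thresholds are as follows.

| Tail condition | Samples $n$ | Counters $k$ |
|---|---|---|
| sub-Gaussian | $\log\frac1\delta\cdot\max\{\sigma^2/\varepsilon^2,\ \ell/\varepsilon\}$ | $\frac\sigma\varepsilon\sqrt{\log(\ell/\varepsilon)}$ |
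| sub-Weibull | $\log\frac1\delta\cdot\max\{1/\varepsilon^2,\ \ell/\varepsilon\}$ | $\frac1\varepsilon\log^\alpha(\ell/\varepsilon)$ |

Since $\ell/\varepsilon\le\max\{\ell^2,\varepsilon^{-2}\}$, their thresholds imply ours. We drop their term $\log^{2\alpha}(1/\delta)$, save a factor $\sqrt{\log(\ell/\varepsilon)}$ in sub-Gaussian space, and obtain $2\varepsilon$ in place of $4\varepsilon$.

In [BC], the dependence of $n$ on $\sigma$ lies in the omitted constant, which comes from Fournier and Guillin. It cannot be removed: for the uniform law on $[0,\sigma]$, the error in the mean alone has order $\sigma/\sqrt n$.

### 4.3 Estimating TV Distance

**Step 1: Bounding the Rounding Error.** As in [BC, Theorem 21], we use smoothness near the centre and the tail bound elsewhere.

**Lemma 10 (Rounding in TV).** *Let $\mu,\nu$ satisfy Assumptions 2 and 4, let $\varepsilon\in(0,1)$, and let $b=\varepsilon/(\ell\,r(\varepsilon))$. Then $|\mathrm{TV}(\mu,\nu)-\mathrm{TV}(\mu_b,\nu_b)|\le4\varepsilon$.*

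**Step 2: Bounding the Sampling Error.** We combine a variance bound with McDiarmid's inequality, following Berend and Kontorovich (2013). The sample size then depends on the *square* of $\sum_i\sqrt{\mu(B_i)}$. Hardy's (1936) proof of Carlson's inequality shows that this square is $O(1+\kappa/b)$.

**Lemma 11 (Concentration in TV).** *Under Assumption 2, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{TV}(\mu_b,\mu_{b,n})\le\frac32\sqrt{\frac{1+\kappa/b}n}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$

**Step 3: Charging the Summary to the Sampling Error.** The event in Lemma 11 controls $\mu_{b,n}(H^c)$ for every $H$. Lemma 1 then bounds the error of the summary, with no further probabilistic argument.

**Theorem 12 (PAC Guarantee of `STVA`).** *Let $\mu,\nu$ satisfy Assumptions 2 and 4, and let $\varepsilon,\delta\in(0,1)$. Suppose that*
$$b=\frac{\varepsilon}{\ell\,r(\varepsilon)},\qquad k\ge\frac{8r(\varepsilon/4)}b+8,\qquad n\ge\frac{200}{\varepsilon^2}\max\Big\{1+\frac\kappa b,\ \log\frac1\delta\Big\}.$$
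*Then*
$$\mathbb P\big(|\mathrm{TV}(\hat\mu_n,\hat\nu_n)-\mathrm{TV}(\mu,\nu)|\ge6\varepsilon\big)\le2\delta .$$

The proofs are in Appendix C.

**Remark 13 (Comparison with [BC, Theorem 24]).** The width $b$ is exactly theirs for both tail classes. For $\varepsilon\le1/6$ and $\delta\le1/4$, with the conventions of Remark 9, our thresholds are as follows.

| Tail condition | Samples $n$ | Counters $k$ |
|---|---|---|
| sub-Gaussian | $\varepsilon^{-2}\max\{\frac{\sigma^2\ell}\varepsilon\sqrt{\log(1/\varepsilon)},\ \log\frac1\delta\}$ | $\frac{\sigma^2\ell}\varepsilon\log(1/\varepsilon)$ |
| sub-Weibull | $\varepsilon^{-2}\max\{\frac\ell\varepsilon\Gamma(1+\alpha)\log^\alpha(1/\varepsilon),\ \log\frac1\delta\}$ | $\frac\ell\varepsilon\log^{2\alpha}(1/\varepsilon)$ |

The sub-Gaussian sample bound has $\sqrt{\log(1/\varepsilon)}$ where theirs has $\log(1/\varepsilon)$, and the other three entries agree with theirs. The failure probability is $2\delta$ in place of $4\delta$. Both algorithms are unchanged, so their time and communication costs carry over.

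### 4.4 Wasserstein Distance with Unbounded Support

Without Assumption 3, decrements can occur. Lemma 1 still reduces the analysis to the sampling error.

**Theorem 14 (`SWA` under Tail Bounds Alone).** *Let Assumption 2 hold and $\varepsilon\in(0,1)$. Put $u=\min\{1,\varepsilon/(40\kappa)\}$ and $\rho=r(u^2)$. If $b=\varepsilon/2$ and $k\ge32\rho/\varepsilon+12$, then for every stream,*
$$\mathcal W_1(\mu,\mu_n)\le\varepsilon/40\quad\Longrightarrow\quad\mathcal W_1(\mu,\hat\mu_n)\le\varepsilon .$$
*For $\delta\in(0,1/2]$, the premise holds with probability at least $1-\delta$ once*
$$n\ge K\max\{\varepsilon^{-2}\log(1/\delta),\ \log^{2\alpha}(1/\delta)\},$$
*where $K$ depends only on $\alpha$ and an exponential moment of a power of $|X-m|$.*

The proof is in Appendix D. Its last step is the only place where we use the theorem of Fournier and Guillin.

## 5 Discussions and Future Works

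Each guarantee of [BC] follows from one concentration event per stream and a deterministic property of the counters. Under the bi-Lipschitz assumption, `SWA` computes an ordinary histogram. Decrements matter only in the settings of Theorems 12 and 14. Lemma 1 does not use the order of the real line, so it also applies to multivariate grids. We leave the resulting space bounds, and their optimality, to future work.

# Appendix

## A Lost Mass of the Misra–Gries Summary

**Proof of Lemma 1.** Consider a decrement with threshold $t$. No bucket loses more than $t$, and at least $k/2$ buckets lose exactly $t$. At least $k/4$ of the latter lie outside $H$. Hence $H$ loses at most $kt/4$, while $H^c$ loses at least $kt/4$.

Weight disappears only in decrements, whether at a source or during a merge. Summing over all decrements gives
$$n\lambda\le2\sum_{i\notin H}(f_i-\hat f_i)\le2\sum_{i\notin H}f_i=2n\,\mu_{b,n}(H^c).$$
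If $\lambda<1$, then $\hat\mu_n(i)\ge\hat f_i/n$, so $\mathrm{TV}(\mu_{b,n},\hat\mu_n)=\sum_i(f_i/n-\hat\mu_n(i))_+\le\lambda$. ∎

**Proof of Corollary 5.** Let $H$ consist of the buckets that meet $\{|x-m|\le r(\varepsilon/16)\}$, so $|H|\le k/4$. The number $N$ of samples outside $H$ satisfies
$$\mathbb Ee^N\le\big(1+(e-1)\varepsilon/16\big)^n\le e^{n\varepsilon/8}.$$
Thus $\mathbb P(N\ge n\varepsilon/4)\le e^{-n\varepsilon/8}\le\delta$. Outside this event, Lemma 1 gives $\|\hat\mu_n-\mu_{b,n}\|_1\le2\lambda\le4N/n\le\varepsilon$. ∎

## B Estimation Guarantee of `SWA`

**Proof of Lemma 6.** Put $t=r(b/\ell)$. If $x<y$ are points of $\mathbf X$ that are both above $m+t$ or both below $m-t$, then
$$y-x\le\ell\,\mu((x,y])\le\ell\,G(t)=b .$$
So $\mathbf X$ is covered by three closed intervals of lengths $b$, $2t$ and $b$. Together they meet at most $2t/b+6\le k$ buckets. A decrement requires $k+1$ distinct buckets, so almost surely none occurs, and $\hat\mu_n=\mu_{b,n}$. Rounding moves each sample by at most $b/2$, which gives the bound on $\mathcal W_p$. ∎

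**Proof of Lemma 7.** Let $I$ be the supporting interval. Put $L=\log(2/\delta)$, $\theta=L/n$, and
$$v(x)=Q(x)(1-Q(x)),\qquad h(x)=\sqrt{\theta v(x)}+\theta,\qquad A=\int_Ih(x)\,dx .$$
Since $v(x)\le G(|x-m|)$, we have $A\le2\kappa\sqrt\theta+\ell\theta$. It suffices to show that $W=\mathcal W_1(\mu,\mu_n)=\int_I|Q_n-Q|$ satisfies $\mathbb P(W\ge2A)\le\delta$.

Fix $x$ and let $z=\theta/h(x)$, so that $z\le1$ and $z^2v(x)\le\theta$. The variables $\xi_j=\mathbf 1\{X_j\le x\}-Q(x)$ are independent and centred, with variance $v(x)$ and $|\xi_j|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm z\xi_j}\le1+\theta$. Therefore
$$\mathbb E\exp\frac{L\,|Q_n(x)-Q(x)|}{h(x)}=\mathbb E\exp\Big(z\Big|\sum_j\xi_j\Big|\Big)\le2(1+\theta)^n\le2e^L .$$
Jensen's inequality for the probability density $h/A$ on $I$ now gives
$$\mathbb Ee^{LW/A}\le\int_I\mathbb E\exp\Big(\frac{L\,|Q_n(x)-Q(x)|}{h(x)}\Big)\frac{h(x)}A\,dx\le2e^L .$$
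By Markov's inequality, $\mathbb P(W\ge2A)\le2e^{-L}=\delta$. ∎

**Proof of Theorem 8.** By Lemmas 6 and 7, with probability at least $1-\delta$,
$$\mathcal W_1(\mu,\hat\mu_n)\le\mathcal W_1(\mu,\mu_n)+\frac b2\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon .$$
The same holds for $\nu$. A union bound and (1) give the second claim. ∎

## C Estimation Guarantee of `STVA`

**Proof of Lemma 10.** Let $\varphi$ be the density of $\mu$. Let $\bar\mu$ have the density $\bar\varphi$ obtained by averaging $\varphi$ over each bucket. Assumption 4 gives $|\varphi-\bar\varphi|\le\ell b/2$ almost everywhere. Use this bound where $|x-m|\le r(\varepsilon)$, and use $(\varphi-\bar\varphi)_+\le\varphi$ elsewhere:
$$\mathrm{TV}(\mu,\bar\mu)=\int(\varphi-\bar\varphi)_+\le\ell b\,r(\varepsilon)+G(r(\varepsilon))=2\varepsilon .$$
The same holds for $\nu$. Both averaged densities are constant on buckets, so $\mathrm{TV}(\bar\mu,\bar\nu)=\mathrm{TV}(\mu_b,\nu_b)$. Now apply (1). ∎

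**Proof of Lemma 11.** Index the buckets so that $m\in B_0$. Put $p_i=\mu(B_i)$ and $a=1+\kappa/b$. As $G$ is decreasing,
$$\mathbb E(X-m)^2\le\int_0^\infty2t\,G(t)\,dt\le\int_0^\infty2\sqrt{G(t)}\int_0^t\sqrt{G(y)}\,dy\,dt=\kappa^2 .$$
If $X\in B_i$, then $|i|\le1+|X-m|/b$. Hence $\sum_ii^2p_i\le a^2$, and Cauchy–Schwarz gives
$$\Big(\sum_i\sqrt{p_i}\Big)^2\le\sum_i(a^2+i^2)p_i\cdot\sum_i\frac1{a^2+i^2}\le2a^2\Big(\frac1{a^2}+\frac\pi a\Big)\le9a .$$
Let $Z=\mathrm{TV}(\mu_b,\mu_{b,n})=\frac12\sum_i|f_i/n-p_i|$. Each $f_i/n$ has mean $p_i$ and variance at most $p_i/n$, so
$$\mathbb EZ\le\frac12\sum_i\sqrt{p_i/n}\le\frac32\sqrt{a/n}.$$
Changing one sample changes $Z$ by at most $1/n$, and McDiarmid's inequality finishes the proof. ∎

**Proof of Theorem 12.** By Lemma 11, with probability at least $1-\delta$,
$$Z=\mathrm{TV}(\mu_b,\mu_{b,n})\le\Big(\frac32+\frac1{\sqrt2}\Big)\frac\varepsilon{\sqrt{200}}<\frac\varepsilon6 .$$
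Let $H$ consist of the buckets that meet $\{|x-m|\le r(\varepsilon/4)\}$. Then $|H|\le k/4$ and $\mu_{b,n}(H^c)\le\varepsilon/4+Z$. On the event above, Lemma 1 gives $\lambda\le\varepsilon/2+2Z<1$ and
$$\mathrm{TV}(\mu_b,\hat\mu_n)\le Z+\lambda\le3Z+\varepsilon/2<\varepsilon .$$
The same holds for $\nu$. By (1), with probability at least $1-2\delta$ we have $|\mathrm{TV}(\hat\mu_n,\hat\nu_n)-\mathrm{TV}(\mu_b,\nu_b)|<2\varepsilon$. Lemma 10 adds at most $4\varepsilon$. ∎

## D Extension to Unbounded Supports

**Proof of Theorem 14.** Translate the distribution and the grid so that $m=0$, and suppose that $\mathcal W_1(\mu,\mu_n)\le\varepsilon/40$. Put
$$P=\mu_{b,n},\qquad R=2\rho+b,\qquad T=\int_{|x|>R}|x|\,dP .$$

**Step 1: Bounding the lost mass.** We have
$$\mathbb E(|X|-\rho)_+\le\int_\rho^\infty G\le\kappa\sqrt{G(\rho)}\le\varepsilon/40 .$$
If a sample $x$ is rounded to $y$ with $|y|>R$, then $|x|>2\rho+b/2$, so $|y|\le|x|+b/2\le2(|x|-\rho)$. The function $(|x|-\rho)_+$ is $1$-Lipschitz, and thus
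$$T\le2\int(|x|-\rho)_+\,d\mu_n\le2\Big(\frac\varepsilon{40}+\mathcal W_1(\mu,\mu_n)\Big)\le\frac\varepsilon{10}.$$
At most $2R/b+1\le k/4$ midpoints lie in $[-R,R]$. Applying Lemma 1 to them gives $\lambda\le2T/R\le2/5$.

**Step 2: Transporting the lost mass.** The measure $\Delta=P-(1-\lambda)\hat\mu_n$ is nonnegative and has mass $\lambda$. To transport $P$ to $\hat\mu_n$, leave $(1-\lambda)\hat\mu_n$ in place and move $\Delta$ to $\lambda\hat\mu_n$ through the origin (cf. Villani, 2009, Theorem 6.15). The measure $\Delta+\lambda\hat\mu_n$ has mass $2\lambda$, and it is at most $P$ because $\lambda\le1/2$. Hence
$$\mathcal W_1(P,\hat\mu_n)\le\int|x|\,d(\Delta+\lambda\hat\mu_n)\le2\lambda R+T\le5T\le\frac\varepsilon2 .$$
Adding the sampling error $\varepsilon/40$ and the rounding error $\varepsilon/4$ proves the implication.

**Step 3: Choosing the sample size.** For $\mathcal W_1$ on the line, Theorem 2 of Fournier and Guillin (2015) states the following. Suppose that $\mathbb Ee^{\gamma|X|^\beta}<\infty$, where $\gamma>0$ and $0<\eta<\beta<1$. Then, for $0<x\le1$,
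$$\mathbb P\big(\mathcal W_1(\mu,\mu_n)\ge x\big)\le C_1e^{-C_2nx^2}+C_1e^{-C_2(nx)^\eta}.$$
If instead $\beta>1$, the bound holds without its second term. The positive constants depend only on $\beta,\gamma,\eta$ and the moment.

For $\alpha<1$, take $\beta=1/\alpha$. For $\alpha\ge1$, take $\beta=1/(\alpha+\frac14)$ and $\eta=1/(\alpha+\frac12)$. In both cases Assumption 2 makes the moment finite for small $\gamma$. With $L=\log(1/\delta)$, the bound on $n$ gives $n\varepsilon^2\ge KL$ and $n\varepsilon\ge KL^{\alpha+1/2}$. For $x=\varepsilon/40$ and $K$ large enough, the probability is therefore at most $\delta$. ∎
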